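# Prescribed error bounds and well-behaved convex functions: the role of reflexivity and completeness

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Auslender and Crouzeix [2] call a convex function asymptotically well-behaved when all its stationary sequences are minimizing. To recognize such a function $f$ they used three quantities depending on the level $t$. These are the least norm $r_f(t)$ of a subgradient at that level, the best constant $l_f(t)$ in the global error bound for $f(x)\le t$, and the least derivative $k_f(t)$ along a unit outer normal. Related quantities underlie the error bound criteria of Lewis and Pang [11], Klatte and Li [10] and Ng and Zheng [12].

Zălinescu [16] (see also [1]) proved that in a reflexive Banach space the three functions are nondecreasing, that $r_f\le l_f=k_f$, and that the positivity of any of them characterizes good behaviour. The statements involving only $r_f$ and $l_f$ are now known in all Banach spaces [4]. Further criteria valid without reflexivity can be found in [7] and [15].

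We show how far these results can go by constructing convex functions for which the three quantities are *prescribed* at all levels $t>0$.

* In every Banach space of dimension at least two, $r_f$ can be any finite, nonnegative, nondecreasing function.
* In every nonreflexive Banach space one can at the same time prescribe $k_f$ to be any finite upper semicontinuous majorant of $r_f$ which is bounded near $0$. Hence, among Banach spaces, the criterion based on $k_f$ characterizes reflexivity.
* In every incomplete normed space, all bounded pairs $(r_f,l_f)$ satisfying three explicit conditions occur. For finite continuous convex functions on $\sigma$-compact spaces these conditions are also necessary. Hence the criterion based on $r_f$ characterizes completeness.
* In finite dimension at least two we characterize the functions $l_f$ of finite convex functions. All of them are already produced by real-analytic ones.

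In the first two results $f$ may take the value $+\infty$ when the data are unbounded. No renorming is used.

All spaces are real. For a normed space $X$, $U_X$ and $S_X$ are the closed unit ball and the unit sphere, and $\Gamma(X)$ is the class of proper lower semicontinuous convex functions. We call $f\in\Gamma(X)$ *continuous* if it is continuous as a map into $]-\infty,\infty]$; its domain is then open. A vector $u\in S_X$ is a *normal* of $f$ at $y$ if $\langle u,x^*\rangle=\|x^*\|$ for some $x^*\in\partial f(y)$. For $t>\inf f$ put

$$r_f(t):=\inf\{d(0,\partial f(y))\mid f(y)=t\},$$

$$l_f(t):=\inf\left\{\frac{f(x)-t}{d(x,[f\le t])}\;\middle|\; t<f(x)<\infty\right\},$$

$$k_f(t):=\inf\{f'(y,u)\mid f(y)=t,\ u\text{ a normal of }f\text{ at }y\},$$

with $\inf\emptyset=\infty$. For a normal $u$ at $y$ we have

$$f'(y,u)\ge d(0,\partial f(y)), \tag{1}$$

and so $k_f\ge r_f$. We write $f\in\mathcal F$ if $d(0,\partial f(x_n))\to0$ implies $f(x_n)\to\inf f$. Equivalently, $\inf_{s\ge t}r_f(s)>0$ for every $t>\inf f$.

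We need three facts from [16, Props. 3.2, 3.5, 3.6]. In any normed space, for $f\in\Gamma(X)$,

$$d(0,\partial f(y))=\sup_{f(z)<f(y)}\frac{f(y)-f(z)}{\|y-z\|}\quad\text{if }\inf f<f(y)<\infty, \tag{2}$$

$$l_f(t_1)\le\min\{l_f(t_2),r_f(t_2)\}\quad\text{if }\inf f<t_1<t_2. \tag{3}$$

In a Banach space, moreover,

$$l_f(t)=\inf_{s>t}r_f(s)\quad\forall\,t>\inf f. \tag{4}$$

Finally, for finitely many convex functions which are finite and continuous at a point, the subdifferential of their maximum there is the convex hull of the subdifferentials of the active ones.

## 2 Convex functions with prescribed slopes

In this section $\kappa:\mathbb R\to[1,\infty[$ is continuous and nondecreasing. The first result joins countably many convex functions into one, without creating or destroying any slope smaller than $\kappa$.

**Proposition 2.1** *Let $(d_n)_{n\ge1}\subset X$, and let $\tau:X\to U_X$ satisfy $\tau(x+sd_n)=\tau(x)$ for all $x$, $s$, $n$. For each $n$ let $f_n\in\Gamma(X)$ be continuous and $V_n\subset X$ be bounded. Assume that:*

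(A) *$\langle\tau(x),x^*\rangle\ge\kappa(f_n(x))$ whenever $x\notin V_n$, $0<f_n(x)<\infty$ and $x^*\in\partial f_n(x)$;*

(B) *for each $d\in\{-d_n,d_{n+1},d_{n+2},\dots\}$, $f_n(\cdot+sd)\to-\infty$ as $s\to\infty$, uniformly on bounded sets.*

*Then there are $p_n\in\mathbb Rd_n$ such that*
$$f:=\max\Big\{0,\ \sup_n f_n(\cdot-p_n)\Big\}$$
*is convex and continuous, $f(0)=0$, and:*

(i) *$f_n(\cdot-p_n)<0$ on $nU_X$;*

(ii) *if $y\in V_n$ and $0<f_n(y)<\infty$, then $f=f_n(\cdot-p_n)$ near $p_n+y$;*

(iii) *at every other point $x$ with $0<f(x)<\infty$ one has $d(0,\partial f(x))\ge\kappa(f(x))$.*

*Consequently, on $]0,\infty[$,*
$$\min\{r_f,\kappa\}=\min\{\inf_n r_{f_n},\kappa\},\qquad \min\{k_f,\kappa\}=\min\{\inf_n k_{f_n},\kappa\}. \tag{5}$$
*The first equality also holds for the restrictions of $f$ and $f_n$ to any dense subspace containing all the $d_n$.*

*Proof.* Choose $p_n:=s_nd_n$ inductively. By (B), for $s_n$ large we have $f_m(\cdot-p_m)<0$ on $p_n+V_n$ for all $m<n$, and $f_n(\cdot-p_n)<0$ on the bounded set $nU_X\cup\bigcup_{m<n}(p_m+V_m)$.

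This gives (i). Hence $f(0)=0$, and on each bounded set $f$ is a finite maximum. So $f$ is continuous. On $p_n+V_n$ all terms of index $m\ne n$ are negative, which gives (ii).

A point $x$ as in (iii) lies in none of the sets $p_n+V_n$. By (A) and the invariance of $\tau$, each subgradient $x^*$ of each active term satisfies $\langle\tau(x),x^*\rangle\ge\kappa(f(x))$. This passes to convex combinations and proves (iii).

By (1), (A) and (iii), only the points described in (ii) can contribute values smaller than $\kappa$ to either side of the equalities (5). At those points the two sides receive the same contributions. The last assertion follows in the same way, since restriction to a dense subspace does not change the subdifferential of a continuous convex function. □

We call a *frame* of $X$ a vector $e\in U_X$ together with a sequence $(z_n^*,d_n,\delta_n)$ in $S_{X^*}\times U_X\times\,]0,1/8]$ such that

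$$\langle e,z_n^*\rangle\ge2\delta_n,\qquad\langle d_n,z_n^*\rangle\ge2\delta_n,\qquad\langle d_j,z_n^*\rangle\le-2\delta_n\quad(j>n).$$

To a frame we associate the sublinear functions
$$q_n(x):=\delta_n^{-1}\langle x,z_n^*\rangle+\|x\|.$$
They satisfy

$$\partial q_n(x)\subset\partial q_n(0)=\delta_n^{-1}z_n^*+U_{X^*}\subset\{x^*\mid\langle e,x^*\rangle\ge1\}, \tag{6}$$

$$q_n(d)\le-1\quad\text{for }d\in\{-d_n,d_{n+1},d_{n+2},\dots\}. \tag{7}$$

**Lemma 2.2** *Every normed space of dimension at least two has a frame. Every nonreflexive Banach space has a frame in which no $z_n^*$ attains its norm.*

*Proof.* Take independent $v_1,v_2\in\frac12U_X$ and biorthogonal functionals $v_1^*,v_2^*$. Put
$$w_n^*:=v_1^*-2^{-n}v_2^*,\qquad e:=v_1,\qquad d_n:=3\cdot2^{-n-1}v_1+v_2.$$
Then $\langle e,w_n^*\rangle=1$, $\langle d_n,w_n^*\rangle=2^{-n-1}$, and $\langle d_j,w_n^*\rangle\le-2^{-n-2}$ for $j>n$. We get a frame with $z_n^*:=w_n^*/\|w_n^*\|$ and $\delta_n:=2^{-n-3}/\|w_n^*\|$.

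Now let $X$ be a nonreflexive Banach space. We build a biorthogonal sequence $(v_n,z_n^*)$. Suppose its first $n-1$ terms are given, and let $Y$ be the span of $v_1,\dots,v_{n-1}$. The space $X/Y$ is nonreflexive, so by James' theorem [9] it carries a norm-one functional which does not attain its norm. Composing with the quotient map gives $z_n^*\in S_{X^*}$ which vanishes on $Y$ and does not attain its norm.

A combination of $z_1^*,\dots,z_{n-1}^*$ vanishing on $Y$ is zero, so $z_n^*$ is not such a combination. Hence there is $v_n$ with $\langle v_n,z_n^*\rangle=1$ and $\langle v_n,z_m^*\rangle=0$ for $m<n$. It remains to put
$$\delta_n:=\frac{2^{-n-2}}{\|v_n\|},\qquad e:=\sum_n2\delta_nv_n,\qquad d_n:=2\delta_nv_n-\sum_{m<n}2\delta_mv_m.\qquad\square$$

The functions $f_n$ will be taken from the next result. Their level sets are cones, which below a certain level are truncated by one or two hyperplanes. The function is steep on the cone and has a prescribed slope on the flat part. When the functional defining the flat part does not attain its norm, that slope is seen by $r_f$ but not by $k_f$.

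**Proposition 2.3** *Fix a frame, an index $n$, and numbers $0<b_1<b_2<a$ and $0<\lambda<\mu$. There is $\eta>0$ such that, for each $y^*\in S_{X^*}$ with $\|y^*-z_n^*\|\le\eta$, there are a continuous $g\in\Gamma(X)$ and a ball $V$ centred at $0$ with the following properties. The pair $(f_n,V_n):=(g,V)$ satisfies* (A) *and* (B) *with $\tau\equiv e$, and:*

(i) *$\lambda\le r_g\le\mu$ on $]0,a]$, and $r_g\ge\kappa$ on $]a,\infty[$;*

(ii) *if $z_n^*$ does not attain its norm, then $k_g\ge\kappa$ on $]0,b_1]$, and on all of $]0,\infty[$ when $y^*=z_n^*$;*

(iii) *if $y^*$ attains its norm, then $k_g\le\mu$ on $[b_2,a[$;*

(iv) *$g(0)=a$, and $\partial g(0)$ contains $\mu y^*$ and has nonempty interior.*

*If $\int_0^\infty dt/\kappa(t)=\infty$, then $g$ is finite everywhere.*

*Proof.* We drop the index $n$. Let $\sigma(t):=\int_0^t ds/\kappa(s)$. Let $\Phi$ be the inverse of $\sigma$ on $]-\infty,\sigma(\infty)[$, extended by $+\infty$. It is convex and continuous, and $\Phi'=\kappa\circ\Phi\ge1$ on its domain. Put
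$$N:=\max\{1,\mu\},\qquad R:=\frac{2a}{\lambda\delta},\qquad V:=RU_X,\qquad b:=\frac{b_1+b_2}2.$$
Choose $\eta>0$ such that
$$\eta\le\delta/2,\qquad\mu(1-\eta)\ge\lambda,\qquad2\lambda R\eta<(1-\lambda/\mu)(b_2-b_1).$$
Define $g:=\max\{g_0,g_1,g_2\}$, where
$$g_0:=\Phi(\sigma(a)+Nq),\qquad g_1:=a+\mu y^*,\qquad g_2:=b+\frac\lambda\mu(a-b)+\lambda z^*.$$
By (6), when $g_0(x)=t$ is finite,
$$\partial g_0(x)\subset N\kappa(t)\,(\delta^{-1}z^*+U_{X^*}), \tag{8}$$
with equality at $x=0$. Since $g_2(0)<a$, we get (iv). The last assertion is clear.

Both $z^*$ and $y^*$ are majorized by $\delta q$. Therefore
$$q(x)>0\ \Rightarrow\ g_0(x)\ge a+Nq(x)>\max\{g_1(x),g_2(x)\}. \tag{9}$$
If $q(x)\le0$, then $g_0(x)\le a+Nq(x)$, and both $\langle x,z^*\rangle$ and $\langle x,y^*\rangle$ are at most $-\delta\|x\|/2$. Therefore
$$q(x)\le0\ \Rightarrow\ g(x)\le a+\lambda\delta q(x),\quad\max\{g_1(x),g_2(x)\}\le a-\tfrac12\lambda\delta\|x\|. \tag{10}$$

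Condition (B) follows from (7) and (10). By (9) and (10), only $g_0$ is active at a point where $g>a$, or at a point outside $V$ where $g>0$. Together with (6) and (8), this proves (A) and the second part of (i).

At a finite level $t$, every subgradient of $g$ has the form
$$x^*=\theta_0N\kappa(t)(\delta^{-1}z^*+u^*)+\theta_1\mu y^*+\theta_2\lambda z^*, \tag{11}$$
with $\|u^*\|\le1$, $\theta_i\ge0$ and $\sum\theta_i=1$. Hence
$$\|x^*\|\ge7\theta_0N+\theta_1\mu(1-\eta)+\theta_2\lambda\ge\lambda.$$

Take $v\in S_X$ with $\langle v,z^*\rangle\ge1/2$. Then $\langle v,y^*\rangle>0$ and $q(-v)\le-3$, so that
$$g_0(-sv)\le a-3Ns<g_1(-sv)\quad\forall\,s>0. \tag{12}$$
On the ray $-\mathbb R_+v$ the function $g$ takes every value in $]0,a]$, and at each point of this ray $g_1$ or $g_2$ is active. Thus $r_g\le\mu$ on $]0,a]$, which completes (i).

Next observe that
$$g_1-g_2=(1-\lambda/\mu)(g_1-b)+\lambda(y^*-z^*).$$
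By the choice of $\eta$, for $x\in V$,
$$g_1(x)\le b_1\Rightarrow g_1(x)<g_2(x),\qquad g_1(x)\ge b_2\Rightarrow g_1(x)>g_2(x). \tag{13}$$

(ii) Let $g(y)=t>0$, where $t\le b_1$ or $y^*=z^*$, and let $u$ be a normal at $y$. Suppose $g_0$ is not active at $y$. Then $y\in V$, and by (13), or because $y^*=z^*$, the set $\partial g(y)$ consists of positive multiples of $z^*$. This is impossible, since $z^*$ does not attain its norm. So $g_0$ is active.

By (11), $u$ norms a functional belonging to $z^*+\delta U_{X^*}$, whence $\langle u,z^*\rangle\ge1-2\delta\ge3/4$. Now (8) gives
$$g'(y,u)\ge N\kappa(t)\left(\tfrac34\delta^{-1}-1\right)\ge\kappa(t).$$

(iii) Let $t\in[b_2,a[$, and take $y=-sv$ with $s>0$ and $g_1(y)=t$. By (10), $y\in V$. By (12) and (13), $g=g_1$ near $y$. A unit vector $u$ at which $y^*$ attains its norm is then a normal at $y$, and $g'(y,u)=\mu$. □

## 3 Well-behaved convex functions in Banach spaces

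We begin with the known restrictions on $r_f$ and $l_f$.

**Proposition 3.1** *Let $X$ be a Banach space and $f\in\Gamma(X)$. On $]\inf f,\infty[$ the function $r_f$ is nondecreasing and $l_f(t)=r_f(t+)$.*

*Proof.* By (4) it suffices to show that $r_f(t)\le l_f(t)$. Let $t<f(x)<\infty$ and $0<\varepsilon<1$. Ekeland's principle gives $y\in[f\le t]$ such that
$$\|x-y\|\le\|x-y'\|+\varepsilon\|y-y'\|\quad\forall\,y'\in[f\le t].$$
Then $f(y)=t$, for otherwise a point $y'\in\,]y,x[$ close to $y$ would violate this inequality.

If $f(z)<t$, take $y':=(1-\theta)x+\theta z$ with $\theta:=(f(x)-t)/(f(x)-f(z))$. The triangle inequality gives
$$(1-\varepsilon)(1-\theta)\|x-y\|\le(1+\varepsilon)\theta\|y-z\|.$$
Hence
$$\frac{t-f(z)}{\|y-z\|}\le\frac{1+\varepsilon}{1-\varepsilon}\cdot\frac{f(x)-t}{d(x,[f\le t])},$$
and we conclude by (2). □

The next theorem shows that there is no other restriction on finite $r_f$ and $l_f$ when $f$ is bounded below. It also shows how little $k_f$ says about them in the absence of reflexivity.

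**Theorem 3.2** *Let $X$ be a Banach space with $\dim X\ge2$, and let $r:\,]0,\infty[\,\to[0,\infty[$ be nondecreasing.*

(i) *There is a continuous $f\in\Gamma(X)$ such that*
$$\min f=0,\qquad r_f(t)=r(t),\qquad l_f(t)=r(t+)\quad\forall\,t>0. \tag{14}$$
*It can be taken finite everywhere if $\int_1^\infty dt/(1+r(t))=\infty$.*

(ii) *Assume that $X$ is not reflexive. Let $k:\,]0,\infty[\,\to[0,\infty[$ be upper semicontinuous and bounded on $]0,1]$, with $k\ge r$. Then there is a continuous $f\in\Gamma(X)$ satisfying* (14) *and $k_f=k$. It can be taken finite everywhere if $k$ is bounded.*

*Proof.* For $t>0$ put $m(t):=r(t)$ in case (i), and $m(t):=\sup_{]0,t]}k$ in case (ii). Put $m(t):=0$ for $t\le0$. Then $m$ is finite and nondecreasing. The function
$$\kappa(t):=1+\int_t^{t+1}m(s)\,ds$$
is continuous and nondecreasing, and $m(t)<\kappa(t)\le1+m(t+1)$. Under either of the additional assumptions in the statement, $\int_0^\infty dt/\kappa(t)=\infty$.

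Take a frame from Lemma 2.2; in case (ii), take one in which no $z_n^*$ attains its norm. Let $D$ consist of the positive rationals and the discontinuity points of $r$. Consider two countable lists of data, the second of which is used only in case (ii).

* *First kind:* $a\in D$, rationals $\lambda,\mu$ with $r(a)<\lambda<\mu$, and $b_1=a/3$, $b_2=2a/3$.
* *Second kind:* rationals $0<b_1<b_2<a$ and rationals $\lambda,\mu$ with $\max_{[b_1,a]}k<\lambda<\mu$.

Arrange all the data in one sequence, and let $f_n$ be given by Proposition 2.3 for the $n$-th of them. For the first kind take $y^*=z_n^*$. For the second kind take a norm-attaining $y^*$, which is possible because such functionals are dense (Bishop and Phelps [5]). Let $f$ be given by Proposition 2.1.

For both kinds $\lambda>r(a)$, so Proposition 2.3(i) gives $r_{f_n}>r$ on $]0,\infty[$. The data of the first kind give
$$\inf_n r_{f_n}(t)\le\inf\{r(a)\mid a\in D,\ a\ge t\}=r(t).$$
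As $r<\kappa$, (5) yields $r_f=r$. Then (14) follows from (4).

Consider case (ii). For the first kind, $k_{f_n}\ge\kappa>k$ everywhere. For the second kind, $k_{f_n}\ge\kappa>k$ outside $[b_1,a]$, while $k_{f_n}\ge r_{f_n}\ge\lambda>k$ on $[b_1,a]$.

Conversely, let $t>0$ and let $\mu>k(t)$ be rational. By upper semicontinuity there are data of the second kind with this $\mu$ and with $b_2<t<a$. For them $k_{f_n}(t)\le\mu$. Hence $\inf_nk_{f_n}=k$, and (5) yields $k_f=k$. □

**Remark 3.1** The function constructed in case (i) has three further properties, which follow from Propositions 2.1 and 2.3(iv).

(a) $d(0,\partial f(x))>r(f(x))$ whenever $0<f(x)<\infty$.

(b) For all rationals $a>0$ and $\mu>r(a)$ there are points $p$ of arbitrarily large norm with $f(p)=a$ and $\partial f(p)\cap\mu U_{X^*}\ne\emptyset$. Indeed, infinitely many data have these $a$ and $\mu$, and $\|p_n\|>n$.

(c) $\partial f(p_1)$ has nonempty interior.

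**Corollary 3.3** *For a Banach space $X$ the following are equivalent:*

(i) *$X$ is reflexive;*

(ii) *every finite continuous convex $f$ with $k_f>0$ on $]\inf f,\infty[$ belongs to $\mathcal F$;*

(iii) *every finite continuous convex $f$ with $k_f\equiv1$ on $]\inf f,\infty[$ satisfies $l_f(t)>0$ for at least one $t>\inf f$.*

*Proof.* In a reflexive space (ii) and (iii) hold by [16, Prop. 3.5, Th. 3.8]. Otherwise apply Theorem 3.2(ii) with $r\equiv0$ and $k\equiv1$. □

**Remark 3.2** In every nonreflexive Banach space, the set of levels at which $l_f(t)=k_f(t)$ can be any $G_\delta$ subset $\bigcap_jG_j$ of $]0,\infty[$, with the $G_j$ open. Take $r\equiv1$ and $k=1+\sum_j2^{-j}\chi_j$, where $\chi_j$ is the characteristic function of the complement of $G_j$. We do not claim that $k_f$ must be upper semicontinuous.

The mere failure of $l_f=k_f$ is immediate from James' theorem: take $f=\langle\cdot,z^*\rangle^2$, where $z^*$ does not attain its norm. This function satisfies condition (vi) of [16, Th. 2.1] but not condition (ix), so the implication (vi) ⇒ (ix), stated there for all normed spaces, fails in every nonreflexive Banach space. However, it belongs to $\mathcal F$ and has a global error bound at every positive level, so it does not give Corollary 3.3.

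For Proposition 3.1 see Azé and Corvellec [4]. The proof above is that of [16, Prop. 3.6], with a nearest point replaced by an Ekeland point. A characterization of reflexivity by the proximal extremal principle, under smoothness and rotundity assumptions on the norm, is due to Wang [14].

## 4 Well-behaved convex functions in incomplete spaces

Without completeness, $r_f$ need not be monotone and no longer determines $l_f$. For $r,l:\,]0,\infty[\,\to[0,\infty[$ consider the conditions:

(C1) $l$ is nondecreasing and right-continuous;

(C2) $l(t_1)\le r(t_2)$ whenever $t_1<t_2$;

(C3) $[r<c]$ is an $F_\sigma$ set for every $c\in\mathbb R$.

**Theorem 4.1** *Let $X$ be an incomplete normed space and let $r,l:\,]0,\infty[\,\to[0,\infty[$ be bounded. If* (C1)–(C3) *hold, there is a finite continuous convex function $f$ on $X$ with $\min f=0$, $r_f=r$ and $l_f=l$.*

*Conversely, the existence of such an $f$ implies* (C1) *and* (C2). *It also implies* (C3) *when $X$ is $\sigma$-compact, for instance when $X$ has countable dimension.*

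Before the proof we construct a substitute for Proposition 2.3. Let $\widehat X$ be the completion of $X$. Write $\widehat X=E\oplus H$, where $E\subset X$ is two-dimensional and $H$ is closed, and decompose $x=v+h$ accordingly. Since $X\ne\widehat X$, there is a unit vector $\hat h\in H\setminus X$.

Fix a frame of $E$, a constant $K>\max\{1,\sup r\}$, and put $M:=4K$ and $\kappa\equiv K$. Define
$$\tau(x):=e\ \text{ if }\|Mh\|\le4,\qquad\tau(x):=\tfrac12\left(e+h/\|h\|\right)\ \text{ otherwise.}$$
This map is invariant under translations by $E$.

**Lemma 4.2** *Let $n\ge1$, $a>0$, $0<\lambda<\mu<K$, and let $T\subset\,]0,a]$ be compact, possibly empty. There are a finite continuous convex $g$ on $\widehat X$ and a bounded set $V$ such that $(f_n,V_n):=(g,V)$ satisfies* (A) *and* (B), *and:*

(i) *$\lambda\le r_g\le\mu$ on $]0,a]$, and $r_g\ge K$ on $]a,\infty[$;*

(ii) *$\lambda\le r_{g|_X}\le\mu$ on $T$, and $r_{g|_X}\ge K$ on $]0,\infty[\,\setminus T$.*

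*Proof.* We drop the index $n$. Choose $\varphi\in C^2(\mathbb R)$ with $\varphi(0)=a$ and $\varphi''>0$, such that $\varphi'$ takes its values in a compact subinterval of $]\lambda,\mu[$. Take a smooth nonnegative function which vanishes exactly on the compact set $\varphi^{-1}(T)$ and equals $1$ outside a bounded interval. A small positive multiple $\omega$ of it satisfies
$$0\le\omega\le1,\qquad|\omega'|\le1,\qquad|\omega''|\le\varphi'',\qquad\lambda<\varphi'\pm\omega'<\mu.$$
For $x=v+h$ write $s:=\langle v,z^*\rangle$. Put $g:=\max\{g_0,g_1\}$, where
$$g_0(x):=a+Mq(v),\qquad g_1(x):=\varphi(s)+\|Mh-\omega(s)\hat h\|.$$

The function $g_1$ is convex, being the supremum over $h^*\in U_{H^*}$ of the convex functions
$$\varphi(s)-\langle\hat h,h^*\rangle\omega(s)+M\langle h,h^*\rangle.$$
By the chain rule for directional derivatives, $\partial g_1(x)$ consists of the functionals $x^*$ with
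$$x^*|_E=\big(\varphi'(s)-\langle\hat h,h^*\rangle\omega'(s)\big)z^*,\qquad x^*|_H=Mh^*, \tag{15}$$
where $h^*$ is a subgradient of the norm of $H$ at $Mh-\omega(s)\hat h$. The coefficient of $z^*$ lies in $]\lambda,\mu[$. Moreover, $\|h^*\|=1$ unless $x$ belongs to
$$Z:=\{x\mid Mh=\omega(s)\hat h\}.$$

Fix $v_0\in S_E$ with $\langle v_0,z^*\rangle=1$. By (6), every $x^*\in\partial g_0(x)$ satisfies
$$x^*|_H=0,\qquad\langle e,x^*\rangle\ge M,\qquad\langle v_0,x^*\rangle\ge7M. \tag{16}$$

Condition (B) follows from (7), because $z^*\le\delta q$ and $\varphi'>\lambda$. Let
$$V:=\{x\mid\|Mh\|\le4,\ g_1(x)\ge\max\{g_0(x),0\}\}.$$
On $V$ we have $0\le g_1\le\varphi(s)+5$, so $s$ is bounded below. Also
$$a+Ms/\delta+M\|v\|\le\varphi(s)+5\le a+K\|v\|+5.$$
Since $M>K$, the set $V$ is bounded.

To check (A), let $x\notin V$ with $g(x)>0$. If $\|Mh\|\le4$, only $g_0$ is active, and (16) applies. If $\|Mh\|>4$, the functionals $h^*$ in (15) satisfy
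$$\langle Mh,h^*\rangle\ge\|Mh\|-2\ge\tfrac12\|Mh\|.$$
The subgradients of $g_1$ are positive at $e$, so they satisfy $\langle\tau(x),x^*\rangle\ge M/4=K$. Those of $g_0$ do so by (16). This proves (A).

We turn to the lower estimates. Let $x^*\in\partial g(x)$, and let $\theta$ be the weight of $g_1$ in a representation of $x^*$ as a convex combination. Then
$$\|x^*\|\ge\langle v_0,x^*\rangle\ge\theta\lambda+7(1-\theta)M\ge\lambda.$$
If $g_1$ is not active, $\|x^*\|\ge7M$. If $x\notin Z$, then $\|x^*\|\ge\max\{\theta M,7(1-\theta)M\}>K$.

There remains the case where $x\in Z$ and $g_1$ is active. Then
$$g(x)=\varphi(s)\ge g_0(x)\ge a+Ms/\delta,$$
which forces $s\le0$, and so $g(x)\le a$. If in addition $x\in X$, then $h\in X$, whence $\omega(s)=0$ and $g(x)\in T$. All the lower estimates in (i) and (ii) follow.

For the upper estimates let $t=\varphi(s)\in\,]0,a]$ and $x:=sv_0+M^{-1}\omega(s)\hat h\in Z$. As $s\le0$,
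$$g_0(x)\le a-7M|s|\le\varphi(s).$$
Thus $g(x)=g_1(x)=t$, and $x\in X$ when $t\in T$. Let $\tilde z^*$ be a norm-one extension of $z^*$ to $\widehat X$, and put
$$\beta:=\frac{\varphi'(s)}{1+M^{-1}\langle\hat h,\tilde z^*\rangle\omega'(s)}\in\,]0,M[.$$
Then $\beta\tilde z^*$ satisfies (15) with $h^*:=M^{-1}\beta\tilde z^*|_H\in U_{H^*}$. Hence $\beta\tilde z^*\in\partial g(x)$ and $\beta<\mu$. □

*Proof of Theorem 4.1.* Assume (C1)–(C3); note that $l<K$. We again use two countable lists of data, with rationals $0<\lambda<\mu<K$.

* *First kind:* $T=\emptyset$, $a>0$ rational, and $l(a)<\lambda$.
* *Second kind:* $T$ runs through a fixed countable family of nonempty compact sets whose union is $[r<\lambda]$, and $a=\max T$.

For both kinds $l(t)<\lambda$ whenever $t<a$, by (C1) and (C2) respectively. Apply Lemma 4.2 to these data, and then Proposition 2.1 in $\widehat X$. This gives a finite continuous convex function $\hat f$. Put $f:=\hat f|_X$.

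By Lemma 4.2(ii), $r_{f_n|_X}\ge r$ for every $n$. For rationals $r(t)<\lambda<\mu<K$, some datum of the second kind has $t\in T$, and for it $r_{f_n|_X}(t)\le\mu$. The last assertion of Proposition 2.1 gives $r_f=r$.

By Lemma 4.2(i), $\inf_{s>t}r_{f_n}(s)$ belongs to $[\lambda,\mu]$ if $a>t$, and is at least $K$ otherwise. So it is always at least $l(t)$. By the data of the first kind and the right-continuity of $l$, its infimum over $n$ equals $l(t)$. Now (4) and (5) give $l_{\hat f}=l$.

For $t>0$ the set $[f\le t]$ is dense in $[\hat f\le t]$, and $X\cap[\hat f>t]$ is dense in $[\hat f>t]$. Hence $l_f(t)=l_{\hat f}(t)=l(t)$.

Conversely, let $f$ be as in the statement. Then (C2) and the monotonicity of $l$ follow from (3). For fixed $x$, the function $t\mapsto d(x,[f\le t])$ is convex and finite on $]0,\infty[$, hence continuous. So $l_f$ is upper semicontinuous, which gives (C1).

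By (2), $d(0,\partial f(\cdot))$ is lower semicontinuous on $[f>0]$. If $X$ is $\sigma$-compact, so is $\{x\mid f(x)>0,\ d(0,\partial f(x))<c\}$. Its image under $f$ is $[r<c]$, which gives (C3). □

**Corollary 4.3** *A normed space is complete if, and only if, any one of the following statements holds for all finite continuous convex functions $f$ on it, with $t$ ranging over $]\inf f,\infty[$:*

(i) *$r_f$ is nondecreasing;*

(ii) *if $r_f(t)>0$ for all $t$, then $f\in\mathcal F$;*

(iii) *if $f\in\mathcal F$, then $l_f(t)>0$ for all $t$;*

(iv) *for each $t$, $r_f(t)>0$ implies $l_f(t)>0$.*

*Proof.* In a Banach space all four follow from Proposition 3.1. In an incomplete space apply Theorem 4.1 with $l\equiv0$. The choice $r(t)=1/(1+t)$ contradicts (i) and (ii), and the choice $r\equiv1$ contradicts (iii) and (iv). □

Statement (iv) is the implication (v) ⇒ (vi) of [16, Th. 4.1]. Its exact hypothesis is therefore completeness.

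Earlier counterexamples in incomplete spaces, such as those of Fonf [8] and Wachsmuth [13], rest on the absence of support points or of subgradients. The functions above have subgradients everywhere, and their level sets $[f\le t]$, $t>0$, have interior points.

## 5 Global error bounds for analytic convex inequalities

In finite dimension, differentiability gives $r_f=l_f$ [16, Cor. 3.7]. One might expect more regularity of the function to make the error bound constant depend more regularly on the level. It does not.

We use the following theorem of Azagra [3]. Let $f:\mathbb R^d\to\mathbb R$ be convex and the sum of a linear and a coercive function, and let $\varepsilon:\mathbb R^d\to\,]0,\infty[$ be continuous. Then there is a real-analytic convex $g$ with $|g-f|\le\varepsilon$.

**Theorem 5.1** *Let $2\le\dim X<\infty$ and $l:\,]0,\infty[\,\to[0,\infty[$. The following are equivalent:*

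(i) *there is a real-analytic convex $g:X\to\mathbb R$ with $\inf g<0$ and $r_g=l_g=l$ on $]0,\infty[$;*

(ii) *there is a convex $g:X\to\mathbb R$ with $\inf g\le0$ and $l_g=l$ on $]0,\infty[$;*

(iii) *$l$ is nondecreasing and right-continuous, and $\int_1^\infty dt/(1+l(t))=\infty$.*

*Proof.* (i) ⇒ (ii) is trivial.

(ii) ⇒ (iii) The first two properties follow from Proposition 3.1. If the integral converges, then $R:=\sum_{j\ge j_0}1/l(j)<\infty$ for some integer $j_0\ge1$. Each point of $[g\le j+1]$ is within $1/l(j)$ of $[g\le j]$. So each point of $X$ is within $R$ of $[g\le j_0]$. But $l(j_0)<\infty$, so this closed convex set differs from $X$ and lies in a half-space, a contradiction.

(iii) ⇒ (i) Extend $l$ to $]-1,\infty[$ by the value $l(0+)$. Apply Theorem 3.2(i) to $t\mapsto l(t-1)$ and subtract $1$. We obtain a finite convex $f$ with $f(0)=-1$. By Remark 3.1(a),
$$d(0,\partial f(x))>l(f(x))\quad\text{whenever }f(x)>-1. \tag{17}$$
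By Remark 3.1(c), $f-x^*$ is coercive for some $x^*\in X^*$.

For $j\ge1$ let
$$C_j:=\{x\mid j-1\le\|x\|\le j,\ f(x)\ge-1/2\}.$$
There is $\varepsilon_j\in\,]0,1/(2j)[$ such that every differentiable convex $g$ with $|g-f|\le\varepsilon_j$ on $C_j+U_X$ satisfies $\|\nabla g\|>l\circ g$ on $C_j$.

Indeed, otherwise there would be such functions $g_i$ converging to $f$ uniformly on $C_j+U_X$, and points $x_i\in C_j$ with $\|\nabla g_i(x_i)\|\le l(g_i(x_i))$. Along a subsequence, $x_i\to x\in C_j$ and $\nabla g_i(x_i)\to x^*\in\partial f(x)$. Since $l$ is upper semicontinuous, $\|x^*\|\le l(f(x))$, contradicting (17).

The family $(C_j+U_X)$ is locally finite. So there is a positive continuous $\varepsilon<1/2$, tending to $0$ at infinity, with $\varepsilon\le\varepsilon_j$ on $C_j+U_X$ for every $j$. Let $g$ be given by Azagra's theorem. Then $g(0)<0$, and $r_g\ge l$ on $]0,\infty[$.

Since $r_g\le l_g$, it remains to prove that $l_g\le l$. Let $t>0$, take rationals $a>t$ and $\mu>l(a)$, and let $0<\rho<(a-t)/\mu$. By Remark 3.1(b) there are points $p$ of arbitrarily large norm such that $f(p)=a$ and
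$$f\ge a-\mu\rho>t\quad\text{on }p+\rho U_X.$$
For $\|p\|$ large, $g>t$ on this ball too, and so $l_g(t)\le(g(p)-t)/\rho$. Letting $\|p\|\to\infty$ and then $\rho\to(a-t)/\mu$, we get $l_g(t)\le\mu$. The right-continuity of $l$ now gives $l_g(t)\le l(t)$. □

Thus, for a single analytic convex inequality in two variables satisfying the Slater condition, the best error bound constant can jump at every positive rational level. One can also have $r_g(1)=l_g(1)=1$ while $g(x)\le t$ has no global error bound for any $t\in\,]0,1[$.

The closest earlier construction known to us is that of Bolte, Daniilidis, Ley and Mazet [6], who built a $C^2$ convex function on the plane which fails the Kurdyka–Łojasiewicz inequality. Their function has bounded level sets, and their result concerns the decay of $r_f$ at the minimal value. Theorem 5.1 allows unbounded level sets and prescribes the constant exactly at every positive level.
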